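\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{An anchored diagonal PRP-type projection method with optimal complexity for monotone equations on uniformly convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Projection methods for convex constrained monotone equations reach residual $\varepsilon$ in $O(\varepsilon^{-2})$ evaluations of a Lipschitz map. We show that curvature of the feasible set lowers this cost, even when all solutions lie on the boundary. We add an anchored correction to a diagonal Polak--Ribi\`ere--Polyak (PRP) projection method. The resulting method stores a fixed number of vectors, uses no problem constants, and converges for every continuous monotone map with a feasible zero. For Lipschitz maps it needs $O(\varepsilon^{-2+2/q})$ evaluations on uniformly convex sets of order $q>2$, $O(\varepsilon^{-1}\ln\varepsilon^{-1})$ on strongly convex sets, and $O(\varepsilon^{-1})$ when some solution is interior. We prove matching lower bounds for all deterministic and randomized methods in high dimension. In particular, the logarithm is necessary on the Euclidean ball. The same method is optimal in these three settings for every H\"older exponent.
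\end{abstract}

\section{Introduction}

Let $F:\R^n\to\R^n$ be continuous and monotone, that is, $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y$. Given a closed convex set $\Omega\subset\R^n$, we study the cost of solving
\begin{equation}\label{prob}
F(x^*)=0,\qquad x^*\in\Omega .
\end{equation}
A point $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ is called an \emph{$\varepsilon$-solution}. Problems of this form occur in sparse signal recovery and in regression \cite{HAS,JWD}.

The usual approach is the hyperplane projection technique of Solodov and Svaiter \cite{SS}, adapted to constraints by Wang, Wang and Xu \cite{WWX}. Mohammad \cite{M} combined it with a diagonally scaled PRP direction. His main theorem states that the iterates converge to a solution when $F$ is monotone, continuously differentiable, and Lipschitz on $\Omega$. It gives no rate. Later work obtained convergence without Lipschitz continuity, and linear rates under error bounds; see \cite{HAS,JWD} and their references.

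Without an error bound, the best estimate we know of for projection methods comes from summing the decreases in the squared distance to a solution. It is $O(\varepsilon^{-2})$ for Lipschitz maps and $O(\varepsilon^{-2/\nu})$ for $\nu$-H\"older maps. Yoon et al.\ \cite{YCGL} give this analysis for $\Omega=\R^n$, and the argument is unaffected by a projection onto $\Omega$.

For unconstrained Lipschitz equations, anchoring reduces the cost to $O(\varepsilon^{-1})$; see Diakonikolas \cite{D}, with an extra logarithm, and Yoon and Ryu \cite{YR}. The same order is known for the residual of a variational inequality \cite{COZ}. These results do not solve \eqref{prob}. An unconstrained method may return an infeasible zero, and a solution of the variational inequality need not be a zero. For example, take $F(x)=(x_2,-x_1)$ and $\Omega=\R^2_+$. The point $(0,1)$ solves the variational inequality, but the only zero is the origin.

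We strengthen the theorem of \cite{M}, for a modified method, to a complexity bound that adapts to the shape of $\Omega$ (Theorem~\ref{main}). Let $F$ be $\nu$-H\"older with constant $L$, let $R$ bound the initial distance to a solution $x^*$, and put $s=(\varepsilon/L)^{1/\nu}$. The estimate recalled above is $O((R/s)^2)$. Our bounds are as follows, where $\rho$ is the radius in the definition \eqref{uc} of uniform convexity.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Setting & Order of the number of evaluations\\ \hline
$\Omega$ uniformly convex of order $q\ge2$, with $q>1+\nu$ & $(\rho/s)^{2-2/q}$\\
$\Omega$ strongly convex ($q=2$) and $\nu=1$ & $(L\rho/\varepsilon)\ln(2L\rho/\varepsilon)$\\
$\Omega$ contains the ball of radius $r\le R$ about $x^*$ & $(R/s)^2\min\{1,s/r\}^{2/(1+\nu)}$\\ \hline
\end{tabular}
\end{center}
Theorem~\ref{lower} shows that every row is optimal, also for randomized methods. Two special cases of the upper bounds follow from known tools when $\nu=1$ and $L$ is given. On a ball one can use Tikhonov regularization about the centre, and for an interior solution one can combine \cite{COZ} with inequality \eqref{local} below. To our knowledge, the general bound and the matching lower bounds for curved sets are new.

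Section 2 describes the method, Section 3 analyses it, Section 4 proves the lower bounds, and Section 5 concludes. Norms are Euclidean. We write $P_\Omega$ for the projection onto $\Omega$, and $N_\Omega(u)=\{\zeta:\ip{\zeta}{y-u}\le0\ \forall y\in\Omega\}$ for the normal cone at $u\in\Omega$.

\section{An anchored diagonal PRP-type projection method}

We first recall the direction of \cite{M}. Write $F_k=F(x_k)$ and fix $\vartheta>1/4$. Set $d_0=-F_0$ and, for $k\ge1$,
\begin{equation}\label{dir}
\begin{gathered}
d_k=-D_kF_k+\beta_kd_{k-1},\\
\beta_k=\max\Bigl\{0,\frac{\ip{F_k}{F_k-F_{k-1}}}{\|F_{k-1}\|^2}
-\vartheta\,\frac{\ip{F_k}{d_{k-1}}\ip{F_k}{F_k-F_{k-1}}^2}{\|F_{k-1}\|^4\|F_k\|^2}\Bigr\}.
\end{gathered}
\end{equation}
Here $D_k$ is any positive diagonal matrix, for instance the safeguarded secant matrix of \cite{M}. We fix $\kappa\in(0,1]$ and replace $d_k$ by $-F_k$ unless $d_k\ne0$ and
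\begin{equation}\label{angle}
\ip{F_k}{d_k}\le-\kappa\|F_k\|\|d_k\|.
\end{equation}
The analysis uses only \eqref{angle}. Put $\bar d_k=d_k/\|d_k\|$ and $\sigma=\kappa/5$. A steplength $\alpha>0$ is \emph{acceptable} if
\begin{equation}\label{ls}
-\ip{F(x_k+\alpha\bar d_k)}{\bar d_k}\ge\sigma\bigl(\|F_k\|+\|F(x_k+\alpha\bar d_k)\|\bigr).
\end{equation}

\medskip\noindent\textbf{Algorithm 1 (anchored diagonal PRP projection method).}
Given $x_0\in\Omega$, set $\eta=\|F_0\|$ and $j=0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Stop if $F_k=0$. Otherwise compute $d_k$.
\item If $k\ge1$, let $\alpha_k$ be the first acceptable number among $2\alpha_{k-1},\alpha_{k-1},\alpha_{k-1}/2,\dots$. If $k=0$, start from $1$ and double or halve until $\alpha_0$ is acceptable and $2\alpha_0$ is not.
\item Set $z_k=x_k+\alpha_k\bar d_k$ and
\[
\bar x_k=P_\Omega[x_k-\xi_kF(z_k)],\qquad \xi_k=\frac{\ip{F(z_k)}{x_k-z_k}}{\|F(z_k)\|^2}.
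\]
\item Increase $j$ by one. If $\|F_k\|>\eta\sqrt j$, set $x_{k+1}=\bar x_k$. Otherwise set $x_{k+1}=\mathcal C(\bar x_k,\eta,\sigma\alpha_k)$, then halve $\eta$ and reset $j=0$.
\end{enumerate}

The correction $\mathcal C$ approximately solves the variational inequality $0\in F(y)+N_\Omega(y)$. On a curved set, such a point either has a small value of $F$ or is close to $x^*$. In the second case, the later iterations have a shorter distance to cover.

\medskip\noindent\textbf{Algorithm 2 (the correction $\mathcal C(b,\eta,\delta)$).} Let $\gamma=1/400$.
\begin{enumerate}
\item \emph{Start a round.} Set $y=a=b$ and $\lambda=h=\Lambda=\delta/\eta$. In this round, let
\[
e(\lambda)=\eta\lambda\bigl(1+\tfrac12\ln(\Lambda/\lambda)\bigr)^{-2}.
\]
\item \emph{Make a trial.} With $\theta=h/\lambda$, compute
\[
\hat y=P_\Omega\Bigl[\frac{y+\theta a-hF(y)}{1+\theta}\Bigr],\qquad
y^+=P_\Omega\Bigl[\frac{y+\theta a-hF(\hat y)}{1+\theta}\Bigr],\qquad
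a^+=a+\frac{\theta}{16}(y^+-a),
\]
\[
\Delta=F(\hat y)-F(y),\qquad g=F(y^+)-F(\hat y)+\frac{y-y^+}{h}+\frac{a-y^+}{\lambda}.
\]
\item If $\|\Delta\|\le\eta/20$ and $\|g\|\le30\eta$, return $y^+$.
\item If the inequality
\begin{equation}\label{acc}
h^2\|\Delta\|^2\le\tfrac12\|\hat y-y\|^2+\gamma\theta e(\lambda)^2
\end{equation}
fails, \emph{reject} the trial: halve $h$ and go to Step 2.
\item \emph{Accept} the trial: replace $(y,a,\lambda)$ by $(y^+,a^+,\lambda-h/16)$, and then $h$ by $\min\{h,\lambda\}$.
\item If $\|y-a\|>\delta$, set $b=(y+16a)/17$, double $\delta$ and go to Step 1. Otherwise go to Step 2.
\end{enumerate}

Throughout Algorithm 2 we have $0<\theta\le1$ and $b,y,a,\hat y,y^+\in\Omega$. The definition of $y^+$ gives
\begin{equation}\label{cert}
g\in F(y^+)+N_\Omega(y^+).
\end{equation}

\begin{remark}
Step 2 of Algorithm 2 is a regularized form of Korpelevich's extragradient step \cite{K}. Moving the anchor $a$ while increasing the regularization $1/\lambda$ is the idea of recursive, or accumulative, regularization \cite{AZ,CL,JLZ}; it is also related to dual anchoring \cite{YKSR}. The additive tolerance in \eqref{acc} comes from universal methods \cite{N15,S}. The restart rule is designed so that the corrections preserve the monotone decrease of the distance to every solution.
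\end{remark}

\begin{remark}
Both algorithms use $O(n)$ storage. Besides adding Step 4, we have changed the line search and the restart test of \cite{M}. The projection step is printed there with $F(x_k)$; we use the standard normal vector $F(z_k)$.
\end{remark}

\begin{remark}
Curvature does not improve the worst case of the usual methods, in which $x_{k+1}=\bar x_k$ and $\|z_k-x_k\|\le M\|F_k\|$ for a fixed $M$. Let $\Omega$ be the unit disc, $F(x)=2\varepsilon(x_2,-x_1)$ and $\|x_0\|=1$. Each separating hyperplane passes through the origin, so $\|x_{k+1}\|^2\ge\|x_k\|^2-4M^2\varepsilon^2$. An $\varepsilon$-solution therefore takes at least $3/(16M^2\varepsilon^2)$ iterations.
\end{remark}

The following property of the line search is the classical argument of \cite{SS}.

\begin{lemma}\label{lemls}
Let $x^*$ solve \eqref{prob} and let $F_k\ne0$. A steplength $\alpha$ is acceptable whenever $\|F(x_k+\alpha\bar d_k)-F_k\|\le\kappa\|F_k\|/2$. Every acceptable $\alpha$ is at most $\|x_k-x^*\|/\sigma$. Hence Steps 2 and 3 of Algorithm 1 are well defined, and
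\begin{equation}\label{hyper}
\|\bar x_k-x^*\|^2\le\|x_k-x^*\|^2-\sigma^2\alpha_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
Under the first hypothesis, the left side of \eqref{ls} is at least $\kappa\|F_k\|/2$ and the right side is at most $\kappa\|F_k\|/2$. If $\alpha$ is acceptable and $z=x_k+\alpha\bar d_k$, then $F(z)\ne0$, and monotonicity gives
\[
\ip{F(z)}{x_k-x^*}\ge\ip{F(z)}{x_k-z}\ge\sigma\alpha\|F(z)\|.
\]
This bounds $\alpha$. Since $P_\Omega$ is nonexpansive, it also gives $\|\bar x_k-x^*\|^2\le\|x_k-x^*\|^2-\xi_k^2\|F(z_k)\|^2$, where $\xi_k\|F(z_k)\|\ge\sigma\alpha_k$.
\end{proof}

\section{Convergence Analysis}

The first assumption holds throughout this section. The other two are used only for complexity bounds.

\begin{assumption}\label{A1}
The map $F$ is continuous and monotone on $\R^n$, and \eqref{prob} has a solution $x^*$. We fix $R\ge\|x_0-x^*\|$.
\end{assumption}

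\begin{assumption}\label{A2}
There are $L>0$ and $\nu\in(0,1]$ such that $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ whenever $x,y$ both lie in $\Omega$, or both lie within distance $3R/\sigma$ of $x^*$. We put $p=2/(1+\nu)$.
\end{assumption}

\begin{assumption}\label{A3}
There is a nondecreasing function $\varphi:[0,R]\to[0,\infty)$ such that
\[
\ip{\zeta}{u-x^*}\ge\|\zeta\|\,\varphi(\|u-x^*\|)
\]
for all $u\in\Omega$ with $\|u-x^*\|\le R$ and all $\zeta\in N_\Omega(u)$.
\end{assumption}

The hypotheses of \cite{M} imply Assumption~\ref{A2} with $\nu=1$. Assumption~\ref{A3} always holds with $\varphi=0$. Below, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\nu$ and may change from line to line.

We begin with the inequality behind a trial of Algorithm 2. For $u\in\Omega$, the two projections give
\begin{align*}
h\ip{F(\hat y)}{y^+-u}&\le\ip{y-y^++\theta(a-y^+)}{y^+-u},\\
h\ip{F(y)}{\hat y-y^+}&\le\ip{y-\hat y+\theta(a-\hat y)}{\hat y-y^+}.
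\end{align*}
Add these, expand the right sides into squared norms, and use $2h\ip{\Delta}{\hat y-y^+}\le h^2\|\Delta\|^2+\|\hat y-y^+\|^2$. The result is
\begin{multline}\label{eg}
(1+\theta)\|y^+-u\|^2+\theta\|\hat y-a\|^2+\theta\|\hat y-y^+\|^2+2h\ip{F(\hat y)}{\hat y-u}\\
\le\|y-u\|^2+\theta\|a-u\|^2-\|\hat y-y\|^2+h^2\|\Delta\|^2 .
\end{multline}

\begin{lemma}\label{lemfej}
For every solution $x^*$, the quantity $\Psi=\|b-x^*\|^2+2\gamma\delta^2$ does not increase from one round to the next. The points $y$ and $a$ stay bounded, and a returned point satisfies $\|y^+-x^*\|^2\le\Psi$.
\end{lemma}
\begin{proof}
Put $Y=\|y-x^*\|^2$ and $A=\|a-x^*\|^2$, define $Y^+$ and $A^+$ likewise, and let $S=\|y^+-a\|^2$. An accepted or returning trial satisfies $h^2\|\Delta\|^2-\|\hat y-y\|^2\le\gamma\theta\eta^2\lambda^2$. Thus \eqref{eg} with $u=x^*$ and the definition of $a^+$ give
\[
(1+\theta)Y^++\tfrac\theta2S\le Y+\theta A+\gamma\theta\eta^2\lambda^2,\qquad
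A^+=(1-\tfrac\theta{16})A+\tfrac\theta{16}Y^+-\tfrac\theta{16}(1-\tfrac\theta{16})S.
\]
Since $\eta\lambda\le\eta\Lambda=\delta$, it follows that
\begin{gather*}
Y^++16A^+\le Y+16A+\gamma\eta^2\Lambda h,\\
Y^+-A^+=(1-\tfrac\theta{16})\bigl(Y^+-A+\tfrac\theta{16}S\bigr)\le(1-\tfrac\theta{16})\frac{Y-A+\gamma\theta\delta^2}{1+\theta}.
\end{gather*}
The steps $h$ of these trials sum to at most $16\Lambda$ in a round. By induction, throughout the round and at a returned point,
\[
Y+16A\le17\|b-x^*\|^2+16\gamma\delta^2,\qquad Y-A\le\gamma\delta^2 .
\]
These inequalities imply boundedness and $Y\le\Psi$. If a new round starts from $b'=(y+16a)/17$, then
\[
\|b'-x^*\|^2=\frac{Y+16A}{17}-\frac{16}{289}\|y-a\|^2\le\|b-x^*\|^2+\Bigl(\gamma-\frac{16}{289}\Bigr)\delta^2 .
\]
Doubling $\delta$ adds $6\gamma\delta^2$ to $\Psi$, and $7\gamma<16/289$.
\end{proof}

\begin{lemma}\label{lemtrack}
Consider a trial with $\lambda\le\Lambda/2$.
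\begin{enumerate}
\item[(i)] If $h=\lambda$ and \eqref{acc} holds, then $\|\hat y-y\|\le3\eta h$.
\item[(ii)] If $\|\hat y-y\|\le3\eta h$, $\|\Delta\|\le\eta/20$ and $\|F(y^+)-F(\hat y)\|\le\eta$, then the trial returns.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y_i,a_i,\lambda_i$ be the values after $i$ accepted trials of the round. A continuous, strongly monotone variational inequality on a nonempty closed convex set has a unique solution \cite[Theorem 2.3.3]{FP}. So there are unique $u_i\in\Omega$ and $v_i\in F(u_i)+N_\Omega(u_i)$ with $u_i+\lambda_iv_i=a_i$. Put $E_i=\|y_i-u_i\|$, and note that $E_0=\Lambda\|v_0\|$.

For a trial made from state $i$, monotonicity gives
\[
2h\ip{F(\hat y)}{\hat y-u_i}\ge2h\ip{v_i}{\hat y-u_i}\ge\theta\|a_i-u_i\|^2-\theta\|\hat y-a_i\|^2.
\]
If \eqref{acc} holds, \eqref{eg} therefore yields
\begin{equation}\label{contr}
(1+\theta)\|y^+-u_i\|^2+\tfrac12\|\hat y-y_i\|^2\le E_i^2+\gamma\theta e(\lambda_i)^2 .
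\end{equation}
When the trial is accepted, $\lambda_{i+1}=(1-\theta/16)\lambda_i$ and
\[
(u_{i+1}-u_i)+\lambda_{i+1}(v_{i+1}-v_i)=\tfrac\theta{16}(y_{i+1}-u_i).
\]
The two vectors on the left have a nonnegative inner product. Hence $\|u_{i+1}-u_i\|^2\le\frac\theta{16}\ip{y_{i+1}-u_i}{u_{i+1}-u_i}$. Writing $E_i'=\|y_{i+1}-u_i\|$, we obtain
\begin{equation}\label{drift}
E_{i+1}\le E_i',\qquad \|v_{i+1}-v_i\|\le\frac{\theta E_i'}{16\lambda_{i+1}}\le\frac{E_i'}{\lambda_{i+1}}\ln\frac{\lambda_i}{\lambda_{i+1}} .
\end{equation}

The logarithmic derivative $d\ln e/d\ln\lambda$ lies in $[1,2]$. Since $\theta\le1$, we have
\[
\frac1{1+\theta}\le1-\frac\theta2\le\Bigl(\frac{\lambda_{i+1}}{\lambda_i}\Bigr)^8,\qquad
\frac{1+\gamma\theta}{1+\theta}\le1-\frac\theta4\le\Bigl(\frac{\lambda_{i+1}}{\lambda_i}\Bigr)^4\le\frac{e(\lambda_{i+1})^2}{e(\lambda_i)^2}.
\]
Induction in \eqref{contr} gives
\begin{equation}\label{Ebound}
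E_{i+1}^2\le(E_i')^2\le\lambda_{i+1}^2\|v_0\|^2(\lambda_{i+1}/\Lambda)^6+e(\lambda_{i+1})^2 .
\end{equation}
Now sum \eqref{drift} and compare with an integral in $t=\ln(\Lambda/\lambda)$:
\[
\|v_i-v_0\|\le\int_0^\infty\Bigl(\|v_0\|\exp(-3t)+\frac{\eta}{(1+t/2)^2}\Bigr)dt=\frac{\|v_0\|}3+2\eta .
\]

Let $i$ be the first index with $\lambda_i\le\Lambda/2$, so that $\lambda_i\ge15\Lambda/32$. The round was not restarted at this index. Therefore
\[
\tfrac{32}{15}\eta\ge\frac{\|y_i-a_i\|}{\lambda_i}\ge\|v_i\|-\frac{E_i}{\lambda_i}\ge\Bigl(\frac23-\frac18\Bigr)\|v_0\|-3\eta,
\]
and $\|v_0\|\le10\eta$. For every $i$ with $\lambda_i\le\Lambda/2$, it follows that
\[
E_i\le2\eta\lambda_i,\qquad\|v_i\|\le16\eta,\qquad\|y_i-a_i\|\le18\eta\lambda_i.
\]
Part (i) now follows from \eqref{contr}. For (ii), nonexpansiveness gives $\|y^+-\hat y\|\le h\|\Delta\|$, so
\[
\|g\|\le\eta+2\|y-y^+\|/h+\|y-a\|/\lambda\le(1+6.1+18)\eta<30\eta.\qedhere
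\]
\end{proof}

\begin{lemma}\label{lemcost}
Algorithm 2 terminates. If Assumption~\ref{A2} holds and its input satisfies $\|b-x^*\|^2+\delta^2\le\tau^2$ with $\tau>0$, then the number of evaluations of $F$ is at most
\[
C\bigl(1+\ln(\tau/\delta)+(L\tau^\nu/\eta)^p\bigr).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lemfej}, the radii $\delta$ are bounded, so there are finitely many rounds. Suppose that one round is infinite. All its points, including the trial points, lie in a compact set, where $F$ is bounded and uniformly continuous.

If there are infinitely many rejections, then $h\to0$. A rejected trial satisfies
\begin{equation}\label{rej}
\|\hat y-y\|<\sqrt2\,h\|\Delta\|,\qquad h\|\Delta\|^2>\gamma e(\lambda)^2/\lambda .
\end{equation}
Along the rejected trials we thus have $\lambda\to0$, $\Delta\to0$, $\|\hat y-y\|/h\to0$ and $y^+-\hat y\to0$. Lemma~\ref{lemtrack}(ii) then forces a return. If there are finitely many rejections, then eventually $h=\lambda\to0$, and both parts of Lemma~\ref{lemtrack} together force a return. So every round is finite.

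Now suppose that Assumption~\ref{A2} holds. Fix a round with radius $\delta$ and put $G=(L\delta^\nu/\eta)^p$. For a rejected trial, \eqref{rej} gives $\|\Delta\|^{1-\nu}\le2Lh^\nu$ and then $h\ge2\underline h(\lambda)$, where
\[
\underline h(\lambda)=\tfrac12(2L)^{-p}\bigl(\gamma e(\lambda)^2/\lambda\bigr)^{p-1}.
\]
This function is nondecreasing. Hence every trial has $h=\lambda$ or $h\ge\underline h(\lambda)$. We count three kinds of trials.

An accepted trial with $h<\lambda$ lowers $\lambda$ by at least $\underline h(\lambda)/16$. The number of these trials is at most
\[
16\int_0^\Lambda\frac{d\lambda}{\underline h(\lambda)}
=CG\int_0^1t^{1-p}\bigl(1+\tfrac12\ln\tfrac1t\bigr)^{4(p-1)}dt\le CG,
\]
because $p<2$.

An accepted trial with $h=\lambda$ multiplies $\lambda$ by $15/16$. It did not return, so Lemma~\ref{lemtrack} shows that $\lambda>\Lambda/2$ or $L(3\eta\lambda)^\nu>\eta/20$. There are at most $C\ln(2+G)$ such trials.

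Finally, $h$ never increases in the round, and each rejection halves it. After $i$ acceptances we have $\lambda\ge(15/16)^i\Lambda$ and $\underline h(\lambda)\ge(\lambda/\Lambda)^3\underline h(\Lambda)$, where $\underline h(\Lambda)=c\Lambda/G$. So at most $C(i+\ln(2+G))$ rejections precede the next acceptance or the return.

The round therefore costs at most $C(1+G)$ evaluations. The radii double from round to round and, by Lemma~\ref{lemfej}, never exceed $15\tau$. Summing over the rounds completes the proof.
\end{proof}

We can now prove the main result. For $0<\varepsilon<\|F_0\|$, let $N(\varepsilon)$ be the number of evaluations of $F$ made until some $x_k$ is an $\varepsilon$-solution. It includes all corrections and all line searches except the first. That search depends on the choice of units and costs at most $2+|\log_2\alpha_0|$ evaluations, where $cs\le\alpha_0\le R/\sigma$.

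\begin{theorem}\label{main}
Under Assumption~\ref{A1}, Algorithm 1 either stops at a solution of \eqref{prob} or generates a sequence converging to one. Under Assumptions \ref{A1}--\ref{A3}, with $s=(\varepsilon/L)^{1/\nu}$,
\begin{equation}\label{bound}
N(\varepsilon)\le C\Bigl[\Bigl(\frac Rs\Bigr)^{\frac{2\nu}{1+\nu}}
+\int_0^R\Bigl(\frac ts\Bigr)^2\Bigl(\frac{s}{\max\{s,\varphi(t)\}}\Bigr)^{\frac2{1+\nu}}\frac{dt}t\Bigr],
\end{equation}
where $C$ depends only on $\kappa$ and $\nu$.
\end{theorem}
\begin{proof}
\emph{Convergence.} By \eqref{hyper} and Lemma~\ref{lemfej}, every solution $x^*$ satisfies
\begin{equation}\label{fejer}
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\tfrac12\sigma^2\alpha_k^2 .
\end{equation}
If the sequence is infinite, it is therefore bounded and $\alpha_k\to0$. Hence $2\alpha_k$ is unacceptable for infinitely many $k$. For these indices, Lemma~\ref{lemls} gives
\begin{equation}\label{unacc}
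\tfrac\kappa2\|F_k\|<\|F(x_k+2\alpha_k\bar d_k)-F_k\|.
\end{equation}
The right side tends to zero by uniform continuity on bounded sets. So some accumulation point is a solution, and \eqref{fejer}, applied to that point, gives convergence.

\emph{Steplengths.} Let $K$ be the first index with $\|F_K\|\le\varepsilon$, and consider only iterations $k<K$. Since $\varepsilon<\|F_0\|\le LR^\nu$, we have $s<R$. Put $H=1+\ln(R/s)$. From \eqref{unacc},
\begin{equation}\label{alpha}
\alpha_k\ge\min\{2\alpha_{k-1},\,c(\|F_k\|/L)^{1/\nu}\},
\end{equation}
where the first entry is omitted for $k=0$. Thus $cs\le\alpha_k\le R/\sigma$. The $k$th line search uses $2+\log_2(\alpha_{k-1}/\alpha_k)$ evaluations. Hence at most $3K+CH$ evaluations occur outside the corrections.

\emph{Cost of a stage.} Stage $m$ consists of the iterations with $\eta=\eta_m:=2^{-m}\|F_0\|$. Let $J_m$ be their number, let $\tau_m\le R$ be the distance from the first iterate of the stage to $x^*$, and put $G_m=(L\tau_m^\nu/\eta_m)^p$. By \eqref{fejer}, the squared steplengths of the stage sum to at most $2\tau_m^2/\sigma^2$. In particular,
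\begin{equation}\label{J1}
J_m\le C(\tau_m/s)^2 .
\end{equation}
At the iterations with counter $J_m/2\le j<J_m$, we have $\|F_k\|>\eta_m\sqrt{J_m/2}$. A steplength can double at most $CH$ times in succession. So \eqref{alpha} shows that all but $CH$ of these iterations have $\alpha_k\ge c(\eta_m\sqrt{J_m}/L)^{1/\nu}$. Summing their squares, we find that $J_m\le CH$ or $J_m^{1+1/\nu}\le C\tau_m^2(L/\eta_m)^{2/\nu}$. Thus $J_m\le C(H+G_m)$.

By \eqref{hyper}, Lemma~\ref{lemcost} applies with $\tau=\tau_m$. So the correction of stage $m$ also costs at most $C(H+G_m)$.

\emph{Two lower bounds on $\eta_m$.} If stage $m$ ends with a correction, then $\varepsilon<\eta_m\sqrt{J_m}$, and \eqref{J1} gives
\begin{equation}\label{eta1}
\eta_m\ge c\,\varepsilon s/\tau_m .
\end{equation}
Since $\eta_0\le\varepsilon(R/s)^\nu$, there are at most $CH$ stages. The terms $CH$ therefore contribute at most $CH^2\le C(R/s)^{\nu p}$ in total. The sum of $G_m$ over the stages with $\eta_m\ge\varepsilon/120$ is also at most $C(R/s)^{\nu p}$.

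Consider a stage with $\eta_m<\varepsilon/120$. Then $m\ge1$, and its first iterate $x$ was returned by a correction. By \eqref{cert}, there is $\zeta\in N_\Omega(x)$ with $\|F(x)+\zeta\|\le60\eta_m<\varepsilon/2$. Since $\|F(x)\|>\varepsilon$, we have $\|\zeta\|>\varepsilon/2$. Assumption~\ref{A3} and monotonicity give
\begin{equation}\label{local}
\tfrac\varepsilon2\,\varphi(\tau_m)\le\ip{\zeta}{x-x^*}\le\ip{F(x)+\zeta}{x-x^*}\le60\eta_m\tau_m .
\end{equation}

\emph{Summation.} Put $I(t)=(t/s)^2(s/\max\{s,\varphi(t)\})^p$. For $t=2^{-i}R$ with $i\ge1$, group the stages with $\eta_m<\varepsilon/120$ and $\tau_m\in(t,2t]$. By \eqref{eta1} and \eqref{local}, those that end with a correction satisfy $\eta_m\ge c\varepsilon\max\{s,\varphi(t)\}/t$. The numbers $\eta_m$ decrease geometrically, so for these stages
\[
\sum G_m\le C\Bigl(\frac{Lt^{1+\nu}}{\varepsilon\max\{s,\varphi(t)\}}\Bigr)^p=CI(t).
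\]
Only the last stage can end without a correction. If it belongs to the group, \eqref{J1} and \eqref{local} give
\[
J_m\le CH+C\min\{G_m,(\tau_m/s)^2\}\le CH+CI(t).
\]
Finally, $I(t)\le4I(t')$ for $t'\in[t/2,t]$. Hence $\sum_{i\ge1}I(2^{-i}R)\le C\int_0^RI(t)\,dt/t$, which proves \eqref{bound}.
\end{proof}

Let $q\ge2$ and $\rho>0$. We call a compact convex set $\Omega$ \emph{$(\rho,q)$-uniformly convex} if
\begin{equation}\label{uc}
\ip{\zeta}{u-y}\ge\|\zeta\|\,\rho\,(\|u-y\|/\rho)^q\qquad\text{for all }u,y\in\Omega,\ \zeta\in N_\Omega(u).
\end{equation}
For $q=2$ the set is called \emph{strongly convex}; balls and ellipsoids are examples. Inequalities of this kind are known to speed up Frank--Wolfe methods \cite{GH,KAP}. A model set of order $q$ is
\[
\Omega_q=\{(x,t)\in\R^{n-1}\times\R:\ \|x\|^q+|t|^q\le1\}.
\]
It satisfies \eqref{uc} with $\rho=8$ in every dimension. Indeed, $\|\cdot\|^q$ exceeds its linearization at any point by at least $2^{2-q}$ times the $q$th power of the distance to that point \cite[Lemma 4]{N08}. For $f(x,t)=\|x\|^q+|t|^q$, a boundary point $u$ and $y\in\Omega_q$, this gives $\ip{\nabla f(u)}{u-y}\ge2^{3-3q/2}\|u-y\|^q$, while $\|\nabla f(u)\|\le q$.

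\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] If $\nu=1$ and $\Omega$ is $(\rho,2)$-uniformly convex, then $N(\varepsilon)\le C(L\rho/\varepsilon)\ln(2L\rho/\varepsilon)$.
\item[(ii)] If $\Omega$ is $(\rho,q)$-uniformly convex and $q>1+\nu$, then $N(\varepsilon)\le C_q(\rho/s)^{2-2/q}$, where $C_q$ depends only on $\kappa,\nu,q$.
\item[(iii)] If $\Omega$ contains the ball of radius $r\in(0,R]$ about $x^*$, then $N(\varepsilon)\le C(R/s)^2\min\{1,s/r\}^{p}$.
\end{enumerate}
For arbitrary $\Omega$, the method retains the standard bound $N(\varepsilon)\le C(R/s)^2$.
\end{corollary}
\begin{proof}
For (iii) take $\varphi=r$, and for the last claim take $\varphi=0$. The first term of \eqref{bound} equals $(R/s)^2(s/R)^p$ and is absorbed.

For (i) and (ii), apply \eqref{uc} to a diametral pair $u,y$ with $\zeta=u-y$. This shows that $\operatorname{diam}\Omega\le\rho$, so we may assume $R\le\rho$. The first term of \eqref{bound} is then at most $\rho/s$. Take $\varphi(t)=\rho(t/\rho)^q$ and $t_0=\rho(s/\rho)^{1/q}$. The integral in \eqref{bound} is at most
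\[
(\rho/s)^{2-2/q}\Bigl(\frac12+\int_{t_0}^\rho(t/t_0)^{2-qp}\,\frac{dt}t\Bigr).
\]
The last integral equals $\frac12\ln(\rho/s)$ in case (i), and is at most $1/(qp-2)$ in case (ii).
\end{proof}

\section{Lower Bounds}

In this section a \emph{method} knows $\Omega$ and all problem constants. It makes at most $N$ evaluations of $F$, at arbitrary points of $\R^n$, and then outputs a point of $\Omega$. Each choice is a measurable function of the earlier answers and a random seed. The method \emph{solves} a class of maps if, for every map in the class, its output is an $\varepsilon$-solution with probability greater than $1/2$.

\begin{theorem}\label{lower}
Let $L,\varepsilon>0$, $\nu\in(0,1]$, $s=(\varepsilon/L)^{1/\nu}$ and $p=2/(1+\nu)$. Consider the monotone maps that are $\nu$-H\"older on $\R^n$ with constant $L$ and have a zero in $\Omega$. There is $c>0$, depending only on $\nu$, such that the following hold for all sufficiently large $n$.
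\begin{enumerate}
\item[(i)] If $\nu=1$, $\Omega$ is the unit ball and $\varepsilon\le L/4800$, every method solving this class has $N\ge c(L/\varepsilon)\ln(L/\varepsilon)$.
\item[(ii)] If $\Omega=\Omega_q$, every method solving this class has $N\ge cs^{-2+2/q}-1$.
\item[(iii)] Let $\Omega=\R^n_+$ and $0<r\le R$. For a suitable $x_0\in\Omega$, restrict the class to maps with a zero $x^*$ such that $\|x_0-x^*\|\le R$ and $\Omega$ contains the ball of radius $r$ about $x^*$. Every method solving this class has $N\ge c(R/s)^2\min\{1,s/r\}^p-1$.
\end{enumerate}
\end{theorem}

We hide a solution along a chain of orthonormal vectors, of which each evaluation reveals at most one. This scheme goes back to Nemirovski and Yudin \cite{NY}. Random rotations, and a radial term that neutralizes distant queries, are standard devices for randomized lower bounds; see, e.g., \cite{WS,CDHS}. The additional ingredient here is a monotone map built from weighted running maxima. Its weights allow a single chain to pass through many scales, which produces the logarithm in (i).

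Let $w_0=w_1>w_2>\dots>w_m>w_{m+1}=0$. For $y=(y_0,\dots,y_m)$, define
\[
\omega=\max\Bigl\{0,\max_i(y_i-w_i)\Bigr\},\qquad
M_i=\max\Bigl\{0,\max_{j\le i}\frac{y_j-\omega}{w_j}\Bigr\},\qquad
V_i(y)=M_i-M_{i-1},
\]
where $M_{-1}=0$.

\begin{lemma}\label{lemV}
The map $V$ has the following properties.
\begin{enumerate}
\item[(i)] We have $V_i\ge0$ and $\sum_iV_i=M_m\le1$. If some $y_i\ge w_i$, then $M_m=1$. If all $y_i\le0$, then $V=0$.
\item[(ii)] Suppose that $y_i-w_i\le y_j-w_j$ for all $i>j$. Then $V_i=0$ for $i>j$, and $V_0,\dots,V_j$ are unchanged if $y_{j+1},\dots,y_m$ are deleted from the definition.
\item[(iii)] If primes denote values at $y'$, then
\[
2\ip{V-V'}{y-y'}\ge\sum_{i=0}^m\bigl[w_i(V_i-V_i')^2+(w_i-w_{i+1})(M_i-M_i')^2\bigr].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the definitions. In (ii), the indices $i>j$ do not affect $\omega$. For them, $\omega+w_i-y_i\ge\omega+w_j-y_j\ge0$ and $w_i\le w_j$. Hence $(y_i-\omega)/w_i\le(y_j-\omega)/w_j$, so $M_i=M_j$.

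For (iii), note that $y_i\le\omega+w_iM_i$, with equality when $V_i>0$. Put $\Delta_i=M_i-M_i'$. Then
\[
\ip{V-V'}{y-y'}\ge\Delta_m(\omega-\omega')+\sum_iw_i(\Delta_i-\Delta_{i-1})\Delta_i .
\]
The first term is nonnegative, because $\omega>0$ implies $M_m=1$. Now use $2(\Delta_i-\Delta_{i-1})\Delta_i=(\Delta_i-\Delta_{i-1})^2+\Delta_i^2-\Delta_{i-1}^2$ and sum by parts.
\end{proof}

Fix $\ell>0$ and $\mu\ge0$. For $1\le i\le m$, put $a_i=\sqrt{\ell w_i}$ and $b_i=2\sqrt{w_i/\ell}$, so that $a_ib_i=2w_i$. Let $B^2=\sum_ib_i^2$, and assume that
\begin{equation}\label{param}
\ell w_m\ge1,\qquad\mu B\le1,\qquad 2\mu b_i^2\le w_i-w_{i+1}\quad(1\le i\le m).
\end{equation}
These conditions imply $a_1\ge1$ and $\mu\le\ell/8$. Given orthonormal vectors $u_1,\dots,u_m\in\R^{n-1}$, define convex functions of $X=(x,t)\in\R^{n-1}\times\R$ by
\begin{align*}
f_0(X)&=4a_1\bigl(\sqrt{B^2+\|x\|^2}-2B\bigr)-t,\\
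f_i(X)&=a_i(b_i-\ip{u_i}x)+\mu\sum_{1\le j<i}b_j(b_j-\ip{u_j}x)-t\qquad(1\le i\le m).
\end{align*}
Write $f=(f_0,\dots,f_m)$ and set
\begin{equation}\label{hard}
F(X)=\sum_{i=0}^mV_i(f(X))\,\nabla f_i(X),\qquad X^*=\Bigl(\sum_{i=1}^mb_iu_i,\ 0\Bigr).
\end{equation}

\begin{lemma}\label{lemF}
The map \eqref{hard} is monotone and $132\ell$-Lipschitz. It satisfies $\|F\|\le5a_1$ and $F(X^*)=0$.
\end{lemma}
\begin{proof}
We have $f_i(X^*)\le0$ and $\|\nabla f_i\|\le5a_1$ for all $i$. So the last two claims follow from Lemma~\ref{lemV}(i). For two points $X,X'$, convexity of the $f_i$ and nonnegativity of the $V_i$ give
\[
\ip{F(X)-F(X')}{X-X'}\ge Q:=\ip{V-V'}{f(X)-f(X')}.
\]
By Lemma~\ref{lemV}(iii), $Q\ge0$, so $F$ is monotone.

Put $\Delta_i=M_i-M_i'$ and $Z=\sum_i(V_i-V_i')\nabla f_i(X)$. The last coordinate of $Z$ is $-\Delta_m$, and the remaining part is
\[
(V_0-V_0')\nabla_xf_0(X)-\sum_{i=1}^ma_i(V_i-V_i')u_i-\mu\Delta_m\sum_{j=1}^mb_ju_j+\mu\sum_{j=1}^mb_j\Delta_ju_j .
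\]
Let $S=\sqrt{2\ell Q}$. By Lemma~\ref{lemV}(iii) and \eqref{param}, we have $|\Delta_m|\le S$, and the four displayed terms have norms at most $4S,S,S,S$. Thus $\|Z\|\le8S$.

Only $\nabla f_0$ is nonconstant, and its Lipschitz constant is at most $4a_1/B\le2\ell$. Writing $P=\|F(X)-F(X')\|$ and $d=\|X-X'\|$, we obtain
\[
P\le8\sqrt{2\ell Pd}+2\ell d\le\tfrac12P+66\ell d.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemhide}
Let \eqref{param} hold, and suppose that
\begin{equation}\label{geom}
\{(x,0):\|x\|=B\}\subset\Omega\subset\bigl\{(x,t):t\le\tfrac14w_m+\tfrac\mu2(B^2-\|x\|^2)\bigr\}.
\end{equation}
Then $X^*\in\Omega$. If $n$ is large enough, then for every method with $N<m$ there are $u_1,\dots,u_m$ such that its output satisfies $\|F\|\ge1$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
The first claim is immediate. Put
\[
\chi=\frac{\min_{1\le i\le m}(w_i-w_{i+1})}{4(a_1+\sqrt m)}.
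\]
Call $X=(x,t)$ \emph{$j$-blind} if $\|x\|\ge6B$, or if $|\ip{u_i}x|\le\chi$ for all $i\ge j$. Let $F^{j}$ be defined like $F$, using only $f_0,\dots,f_j$. It depends only on $u_1,\dots,u_j$.

\emph{At a $j$-blind point, $F=F^j$.} If $\|x\|\ge6B$, then $w_0\le a_1B/2$ gives
\begin{equation}\label{far}
f_0(X)+t-w_0\ge2a_1(\|x\|+B)\ge f_i(X)+t\qquad(i\ge1).
\end{equation}
So Lemma~\ref{lemV}(ii) applies with index $0$ to both maps. In the other case, $\mu\sum_lb_l\le\sqrt m$, and for $i>j$ we have
\[
f_i(X)-f_j(X)\le2(w_i-w_j)+\mu\sum_{j\le l<i}b_l^2+2\chi(a_1+\sqrt m)\le w_i-w_j.
\]
So Lemma~\ref{lemV}(ii) applies with index $j$.

\emph{At an $m$-blind point of $\Omega$, $\|F\|\ge1$.} The last coordinate of $F$ is $-M_m$, so it suffices to find $i$ with $f_i\ge w_i$. If $\|x\|\ge6B$, then $t\le w_m/4\le a_1B$, and \eqref{far} gives $f_0\ge w_0$. Otherwise, put $\bar x=\sum_{j<m}b_ju_j$. By \eqref{geom} and \eqref{param},
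\[
\mu\ip{\bar x}{\bar x-x}-t\ge\tfrac\mu2\|x-\bar x\|^2-\tfrac\mu2b_m^2-\tfrac14w_m\ge-\tfrac12w_m .
\]
Hence $f_m\ge2w_m-a_m\chi-w_m/2\ge w_m$.

\emph{Random choice of the vectors.} Choose $(u_1,\dots,u_m)$ uniformly among orthonormal systems. We may assume that the method makes exactly $m-1$ queries, and we regard its output as the $m$th. Consider the run in which query $j$, denoted $(x^j,t^j)$, is answered by $F^j$. Then $x^j$ depends only on the seed and on $u_1,\dots,u_{j-1}$. Given these, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $n-j$.

By Chebyshev's inequality and a union bound, the probability that some query $j$ is not $j$-blind is at most $36m^2B^2/(\chi^2(n-m))$. This is at most $1/2$ for large $n$. Outside that event, the run coincides with the run on $F$, and the output has $\|F\|\ge1$. By averaging, some fixed system $(u_i)$ has the required property.
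\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
(i) Put $h=L/(300\varepsilon)\ge16$ and choose
\[
\ell=1,\qquad\mu=1/h,\qquad m=\lceil h\ln h/16\rceil,\qquad w_i=(1-8/h)^{i-m}\quad(1\le i\le m).
\]
Then $w_m=1$ and $w_1\le\exp(16(m-1)/h)\le h$, so $B^2=4\sum_{i\ge1}w_i\le h^2/2$. Also $2\mu b_i^2=8w_i/h\le w_i-w_{i+1}$. Thus \eqref{param} holds.

The ball $\|x\|^2+(t+h)^2\le h^2+B^2$ satisfies \eqref{geom}, and its radius $\bar\rho$ is at most $2h$. The map
\[
Y\mapsto\frac{L}{132\bar\rho}\,F\bigl(\bar\rho Y-(0,h)\bigr)
\]
is monotone and $L$-Lipschitz, and has a zero in the unit ball. Since $L/(132\bar\rho)>\varepsilon$, Lemma~\ref{lemhide} gives $N\ge m$.

For (ii) and (iii), let $w\ge1$ and choose $\mu=0$, $\ell=w^{1-p}$ and $w_i=w(2-i/m)$ for $1\le i\le m$. Then \eqref{param} holds and $B^2\le8mw^p$. By Lemma~\ref{lemF}, the values of $F$ at points a distance $d$ apart differ by at most
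\[
\min\{132\ell d,10a_1\}\le132\,\ell^\nu(2\ell w)^{(1-\nu)/2}d^\nu\le200\,d^\nu .
\]
Put $\bar s=201^{1/\nu}s$. For any $Y_0$, the map $Y\mapsto(L\bar s^\nu/200)F((Y-Y_0)/\bar s)$ is monotone and $\nu$-H\"older with constant $L$. Its factor $L\bar s^\nu/200$ exceeds $\varepsilon$. So Lemma~\ref{lemhide} gives $N\ge m$ whenever $(\Omega-Y_0)/\bar s$ satisfies \eqref{geom}. In each case below, the claimed bound is trivial if $m=0$.

(ii) Take $w=1$, $m=\lfloor\bar s^{\,-2+2/q}/32\rfloor$ and $Y_0=(0,1-\bar s/4)$. If $m\ge1$, then $\bar s<1$ and $(\bar sB)^q\le\bar s/4$. Thus $(\bar sB)^q+(1-\bar s/4)^q\le1$, which gives the first inclusion in \eqref{geom}. The second holds because the last coordinate is at most $1$ on $\Omega_q$.

(iii) Take $w=\max\{1,4r/\bar s\}$ and $m=\lfloor R^2/(8\bar s^2w^p)\rfloor$, so that $\bar sB\le R$. After an isometry, the orthant is
\[
\{(x,t):\ x_i\ge-2R\text{ for all }i,\ t\le\bar sw/4\}.
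\]
Take $x_0=Y_0=0$ in these coordinates. Then \eqref{geom} holds. The zero $\bar sX^*$ is within distance $R$ of $x_0$ and at distance at least $r$ from the boundary.
\end{proof}

\section{Conclusions and Future Research}

The shape of the feasible set governs the complexity of a constrained monotone equation. For Lipschitz maps, the optimal number of evaluations is of order $\varepsilon^{-2+2/q}$ on uniformly convex sets of order $q>2$. On a Euclidean ball it is of order $\varepsilon^{-1}\ln\varepsilon^{-1}$, so this problem is strictly harder than the unconstrained one. A single diagonal PRP-type method attains these orders and their H\"older analogues without knowing $L$, $\nu$, $R$ or the curvature. It converges under continuity and monotonicity alone.

We have not optimized the constants or tested the method numerically. The lower bounds require a dimension that grows polynomially in $1/\varepsilon$, and we do not determine the smallest such dimension. We also leave open whether \eqref{bound} is sharp for functions $\varphi$ other than those in Corollary~\ref{cor}.

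\end{document}
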